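\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\FI}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Averaged regression quantiles in the tails]{How far into the tails do averaged regression quantiles recover the errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The averaged regression quantile and its two-step version reproduce the central order statistics of the unobserved regression errors, up to a common shift, with accuracy $o_p(n^{-1/2})$. We find how far this extends into the tails, for a fixed number of bounded covariates and i.i.d.\ errors whose density $f$ has finite Fisher information. At any sequence of ranks $k$, the two-step version has this accuracy if $\sqrt n f(e_{n:k})\to\infty$ in probability. Otherwise no estimator has it under local perturbations of the slopes. We obtain the exact local asymptotic minimax risk at all ranks. The empirical expected shortfall over the $k\le n/2$ worst cases has minimax rate $(nk)^{-1/2}$, with an explicit constant and without moment conditions. For a positive density with a von Mises tail we also find the sharp range of uniform equivalence, and show that the ordinary averaged regression quantile fails strictly earlier than the two-step version.
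\end{abstract}
\maketitle

\section{Introduction}

Decisions about risk turn on the few worst outcomes in a record, and these are usually mixed with the effects of covariates. One would like to remove such effects and read the value-at-risk and the expected shortfall from what remains. We ask how accurately this can be done when the share of the worst cases is small.

Consider the regression model
\begin{equation}\label{model}
Y_i=\beta_0+x_i^\top\beta+e_i=\mu+c_i^\top\beta+e_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta\in\R^p$, $c_i=x_i-\bar x_n$ and $\mu=\beta_0+\bar x_n^\top\beta$. The errors are i.i.d.\ with distribution function $F$ and density $f$, and we write $h(\alpha)=f(F^{-1}(\alpha))$. For $b\in\R^p$ and $1\le k\le n$ put
\begin{equation}\label{SC}
S_k(b)=\big(Y_i-c_i^\top b\big)_{n:k},\qquad C_k(b)=-\frac1k\sum_{j=1}^kS_j(b),
\end{equation}
where $n{:}k$ marks the $k$-th smallest value. Our targets are the unobservable quantities $S_k(\beta)=\mu+e_{n:k}$ and $C_k(\beta)$. They are the empirical quantile and the empirical expected shortfall, at level $k/n$, of the responses cleared of the covariates.

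Two estimators were proposed by Jure\v{c}kov\'a and Picek \cite{JP05,JP14}. The \emph{averaged regression quantile} $\bar B_n(\alpha)$ is the first component of
\begin{equation}\label{RQ}
\big(\bar B_n(\alpha),\widehat\beta_n(\alpha)\big)=\arg\min_{a,b}\sum_{i=1}^n\rho_\alpha(Y_i-a-c_i^\top b),\qquad \rho_\alpha(z)=z(\alpha-I[z<0]).
\end{equation}
We take the solution as a left-continuous step function of $\alpha$. The \emph{averaged two-step regression quantile} is $\widetilde B_n(\alpha)=S_{\lceil n\alpha\rceil}(\widetilde\beta_n)$, where $\widetilde\beta_n$ is an R-estimator of the slopes. Theorem 2 of Jure\v{c}kov\'a, Schindler and Picek \cite{JSP17} states that
\begin{equation}\label{source}
\widetilde B_n(\alpha)-S_{\lceil n\alpha\rceil}(\beta)=o_p(n^{-1/2}),\qquad
\widetilde B_n(\alpha)-\bar B_n(\alpha)=o_p(n^{-1/2}),
\end{equation}
uniformly over $\alpha\in(\varepsilon,1-\varepsilon)$ for fixed $\varepsilon$. Both processes are recommended there for the expected shortfall, which involves all levels down to zero. The later study of quantile functionals \cite{JPK} rests on the first of these approximations, in the same range.

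At a fixed level, remainders of this type have the order $n^{-3/4}$ found by Kiefer \cite{Kiefer} for sample quantiles; see Knight \cite{Knight} for a second-order comparison of conditional quantile estimators. In the tails, Chernozhukov \cite{Chern} derived the first-order limit laws of regression quantiles, and the extreme value of $\bar B_n$ was studied in \cite{Jur16}. These works do not give the range of levels in which (\ref{source}) holds, nor a lower bound for arbitrary estimators of $S_k(\beta)$ or $C_k(\beta)$.

We say that an estimator \emph{recovers} its target if its error is $o_p(n^{-1/2})$ under $\beta=\beta^0+n^{-1/2}u$ for every fixed $u$, where $\beta^0$ is a reference value. The perturbation only excludes estimators that guess $\beta$. It is immaterial for $\bar B_n$ and $\widetilde B_n$, whose error distributions do not depend on the parameters.

Throughout, $p$ is fixed, the centered covariates are bounded and have a nondegenerate limit distribution, and $f$ has finite Fisher information $\FI$. The rank $k$ depends on $n$. Under these conditions we prove the following.
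\begin{enumerate}
\item For any sequence of ranks, $\widetilde B_n(k/n)$ recovers $S_k(\beta)$ if $\Lambda_n=\sqrt nf(e_{n:k})$ tends to infinity in probability, and otherwise no estimator does. The optimal error has order $\{n(1+\Lambda_n)\}^{-1/2}$, and we find the exact constant (Theorem \ref{T2}).
\item For $k\le n/2$, the optimal error for $C_k(\beta)$ has order $(nk)^{-1/2}$. When $k=o(n)$, the local asymptotic minimax mean squared error is $p/(nk\FI)$, whatever the tails (Theorem \ref{T3}).
\end{enumerate}
If, in addition, $h$ is positive and satisfies the von Mises condition (C3) below, there are two further thresholds.
\begin{enumerate}
\setcounter{enumi}{2}
\item Uniform recovery over the levels in $[\alpha_n,1/2]$ is possible if and only if $\sqrt nh(\alpha_n)/\log n\to\infty$, and then $\widetilde B_n$ achieves it (Theorem \ref{T4}).
\item For $\alpha=k/n\to0$ with $k\to\infty$, the second relation in (\ref{source}) holds if and only if $nh^4(\alpha)/\alpha\to\infty$. At such levels $\bar B_n$ misses the optimal order for both targets (Theorem \ref{T5}).
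\end{enumerate}
For logistic errors the four ranges of recovery are, in turn, $k\gg n^{1/2}$, $k\gg1$, $k\gg n^{1/2}\log n$ and $k\gg n^{2/3}$.

The proofs use a mechanical picture. As $b$ moves along a line, the residuals move like free particles, and $S_k(b)$ is the path of one tagged particle under elastic collisions. This motion and its Brownian limit are due to Harris \cite{Harris}, Jepsen \cite{Jepsen} and Spitzer \cite{Spitzer}. Finite Fisher information alone turns out to make the surrounding particles asymptotically a homogeneous Poisson process, at every rank.

\section{Behavior of $S_k(b)$ over $1\le k\le n$}

We impose the following conditions.
\begin{description}
\item[(C1)] \emph{Smoothness of $F$.} The density $f$ is absolutely continuous, and $\FI=\int(f'/f)^2\,dF<\infty$.
\item[(C2)] \emph{Regressors.} The dimension $p$ is fixed. The $c_i$ are nonrandom, $|c_i|\le L$, and their empirical distribution converges weakly to a law $\nu$ with positive definite covariance matrix $Q$.
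\end{description}
Condition (C1) is the one used in \cite{JSP17}. Condition (C2) is stronger than the design conditions there.

Under (C1), $\sqrt f$ is absolutely continuous with a square-integrable derivative. Moreover, $f=h\circ F$ and $h(\alpha)=\int_0^\alpha(f'/f)(F^{-1}(v))\,dv$, so $h$ is continuous on $[0,1]$ and vanishes at both ends. The Cauchy--Schwarz inequality gives
\begin{equation}\label{fisher}
\sup_t\big|\sqrt{f(t+s)}-\sqrt{f(t)}\big|=o(|s|^{1/2}),\qquad
h(\alpha)=o\big(\sqrt{\alpha(1-\alpha)}\big),
\end{equation}
as $s\to0$ and as $\alpha(1-\alpha)\to0$, respectively. The variable $U=F(e_{n:k})$ has the Beta$(k,n+1-k)$ law. Hence, for any sequence of ranks,
\begin{equation}\label{beta}
nU=k+O_p(\sqrt k),\qquad k/(nU)=O_p(1).
\end{equation}

Let $d_j$ be the vector $c_i$ attached to the error $e_{n:j}$. Then $(d_j)$ is a uniform random permutation of $(c_i)$, independent of the order statistics. For a nonrandom scale $b_n>0$ put
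$$s_j=\frac{e_{n:j}-e_{n:k}}{b_n},\qquad \ell_n(s)=nb_nf(e_{n:k}+b_ns),\qquad \Lambda_n=\ell_n(0).$$
We call the scale \emph{admissible} if, for every $A<\infty$,
\begin{equation}\label{adm}
\Lambda_n=o_p\big(\min(k,n+1-k)\big),\qquad \sup_{|s|\le A}\big|\ell_n^{1/2}(s)-\Lambda_n^{1/2}\big|=o_p(1).
\end{equation}

The scale $b_n=n^{-1/2}$ is admissible for every sequence of ranks. The second requirement follows from (\ref{fisher}), even with a nonrandom bound. For the first, write $\Lambda_n=\sqrt{nU}\cdot h(U)/\sqrt U$. If $k/n\to\alpha<1$, then (\ref{fisher}) and (\ref{beta}) give
\begin{equation}\label{kappa}
k^{-1/2}\Lambda_n\stackrel{p}{\to}\kappa_\alpha,\qquad\text{where }\kappa_0=0\text{ and }\kappa_\alpha=h(\alpha)/\sqrt\alpha\ \text{ for }\alpha>0.
\end{equation}
The first requirement follows by symmetry and by passing to subsequences.

The increment $H_n(u)=b_n^{-1}[S_k(\beta+b_nu)-S_k(\beta)]$ is the $k$-th smallest of the numbers $s_j-d_j^\top u$. It is $L$-Lipschitz in $u$, and
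\begin{equation}\label{X}
H_n(u)\le x\iff X(x,u):=\sum_j\big(I[s_j\le x+d_j^\top u]-I[s_j\le0]\big)\ge0.
\end{equation}
On the ball $\BB_M=\{|u|\le M\}$ it depends only on the pairs $(s_j,d_j)$ with $|s_j|\le2LM$.

For $0\le\lambda<\infty$, let $\{s_j\}$ consist instead of the point $0$ and a Poisson process of rate $\lambda$ on $\R$, with independent marks $d_j$ of law $\nu$. Relation (\ref{X}) then defines a field $H^\lambda(u)$, with $|H^\lambda(u)|\le L|u|$. For $p=1$ it is the tagged particle of \cite{Harris,Jepsen,Spitzer}. Put
$$W_n=(1+\Lambda_n)^{1/2}H_n,\qquad W^\lambda=(1+\lambda)^{1/2}H^\lambda,\qquad N(u)=\int|c^\top u|\,d\nu(c).$$
Let $W^\infty$ be the continuous centered Gaussian field with $W^\infty(0)=0$ and $\E(W^\infty(u)-W^\infty(v))^2=N(u-v)$. Weak convergence of fields, written $\Rightarrow$, refers to uniform convergence on compact sets.

\begin{theorem}\label{T1}
Assume (C1) and (C2). Let $1\le k\le n$ and let $b_n$ be admissible.
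\begin{enumerate}
\item[(i)] If $\Lambda_n\Rightarrow\Lambda$ in $[0,\infty]$, then $(\Lambda_n,W_n)\Rightarrow(\Lambda,W^\Lambda)$, where $W^\Lambda$ has the law of $W^\lambda$ given $\Lambda=\lambda$.
\item[(ii)] If $k^{-1/2}\Lambda_n\to\kappa\in[0,\infty)$ in probability, then, with $\Delta_n=k^{-1/2}\sum_{j\le k}d_j$ and uniformly on compact sets,
\begin{equation}\label{quad}
k^{1/2}b_n^{-1}\big[C_k(\beta+b_nu)-C_k(\beta)\big]=u^\top\Delta_n+\tfrac\kappa2u^\top Qu+o_p(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M$, put $A=2LM$, and call $[-A,A]$ the window.

\emph{Poisson approximation.} Given $e_{n:k}$, the $k-1$ smaller errors and the $n-k$ larger errors form independent samples from the two truncations of $F$. The number of $s_j$ in $[-A,0)$ is binomial with success probability $\pi=(nU)^{-1}\int_{-A}^0\ell_n$. By (\ref{beta}) and (\ref{adm}), $\pi=o_p(1)$. A binomial law is within total variation distance $\pi$ of the Poisson law with the same mean \cite{BH}. So these points are within distance $o_p(1)$ of a Poisson process of intensity $q\ell_n$, where $q=(k-1)/(nU)=1+O_p(k^{-1/2})$.

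Poisson processes with intensities $\ell$ and $\ell'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\ell-\sqrt{\ell'}\|_2^2)$. Their total variation distance is therefore at most $\|\sqrt\ell-\sqrt{\ell'}\|_2$. Uniformly on the window,
$$\big|\sqrt{q\ell_n}-\sqrt{\Lambda_n}\big|\le\sqrt q\,\big|\sqrt{\ell_n}-\sqrt{\Lambda_n}\big|+|q-1|\sqrt{\Lambda_n}=o_p(1).$$
The interval $(0,A]$ is treated in the same way, with $n+1-k$ in place of $k$.

We may thus replace the points $s_j$, $j\ne k$, in the window by a Poisson process of rate $\Lambda_n$. Their marks are drawn without replacement from $c_1,\dots,c_n$. In particular, the window contains $O_p(1+\Lambda_n)$ points. The resulting law depends only on $n$ and $\Lambda_n=o_p(n)$. By the Skorokhod representation, it suffices to treat nonrandom rates $\lambda_n=o(n)$.

\emph{Proof of (i).} Let $\lambda_n\to\lambda<\infty$. The positions converge in law, and the finitely many marks become independent with law $\nu$. Given the numbers of points on each side of $0$, the field $H_n$ on $\BB_M$ is a Lipschitz function of the positions and marks. Hence $H_n\Rightarrow H^\lambda$.

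Let $\lambda_n\to\infty$. By the binomial approximation again, we may use the following \emph{independent scheme}: each $c_i$ receives an independent position, uniform on $[-n/(2\lambda_n),n/(2\lambda_n)]$. The additional point at $0$ changes $X$ by at most one and is negligible below. Since $\sum c_i=0$, we have $\E X(x,u)=\lambda_nx$.

The process $\xi_n(x,u)=\lambda_n^{-1/2}(X(x,u)-\lambda_nx)$ is a centered sum of independent terms bounded by $\lambda_n^{-1/2}$. It vanishes at the origin, and
$$\Var\big(\xi_n(x,u)-\xi_n(x',u')\big)\to\int|x-x'+c^\top(u-u')|\,d\nu(c).$$
The set $[-LM,LM]\times\BB_M$ splits into $O(\delta^{-2p-2})$ cells of diameter $\delta^2$. On each cell the expected squared oscillations of the terms sum to $O(\delta^2)$. By the bracketing central limit theorem \cite[Theorem 2.11.9]{VW}, $\xi_n$ converges to a continuous Gaussian field. Consequently
$$\lambda_n^{-1/2}X(\lambda_n^{-1/2}y,u)=y+\xi_n(0,u)+o_p(1),$$
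uniformly for bounded $y$ and $u\in\BB_M$. Now (\ref{X}) gives $\lambda_n^{1/2}H_n=-\xi_n(0,\cdot)+o_p(1)\Rightarrow W^\infty$.

\emph{Proof of (ii).} Put $y_j=s_j-d_j^\top u$. The sum of the $k$ smallest $y_j$ is $\max_x[kx-\sum_j(x-y_j)^+]$, and the maximum is attained at $x=H_n(u)$. For $u\in\BB_M$ the left side of (\ref{quad}) therefore equals $u^\top\Delta_n+k^{-1/2}D_n(u)$, where
$$D_n(u)=\min_{|x|\le LM}\Big[\sum_{j\le k}(y_j-x)^++\sum_{j>k}(x-y_j)^+\Big].$$
Only points in the window contribute to the bracket. Taking $x=y_k$ shows that $D_n(u)$ is at most $A$ times the number of $j\ne k$ in the window. If $\kappa=0$, this is $o_p(\sqrt k)$.

If $\kappa>0$, then $\lambda_n\to\infty$, because (\ref{adm}) forces $k\to\infty$. In the independent scheme the bracket has mean $\frac12\lambda_n(x^2+u^\top Qu+o(1))$ and variance $O(\lambda_n)$. It is convex in $(x,u)$, and pointwise convergence in probability of convex functions is uniform on compact sets \cite{Pollard}. Hence $D_n(u)/\lambda_n\to\frac12u^\top Qu$ uniformly on $\BB_M$.
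\end{proof}

We shall evaluate these fields at estimated slopes. The next lemma separates the slope estimator from the field.

\begin{lemma}\label{L1}
Assume (C1) and (C2). Let $\mathcal K_n$ be a nonrandom set of $o(n)$ ranks, and let $\mathcal G_n$ be generated by the order statistics and by $d_j$, $j\in\mathcal K_n$. Let $a_1,\dots,a_n$ be functions of the order statistics with $\sum a_j=0$. Suppose that, in probability,
$$\sum_ja_j^2\to\sigma^2>0,\qquad\max_j|a_j|\to0,\qquad\sum_{j\in\mathcal K_n}a_j^2\to0.$$
Then the conditional law of $\sum a_jd_j$ given $\mathcal G_n$ converges in probability to $\mathcal N(0,\sigma^2Q)$.
\end{lemma}

\begin{proof}
For weights $w_j$ depending only on the order statistics, the variance formula for a random permutation gives
\begin{equation}\label{perm}
\E\Big(\big|\textstyle\sum_jw_jd_j\big|^2\;\Big|\;e_{n:1},\dots,e_{n:n}\Big)\le2L^2\sum_jw_j^2.
\end{equation}
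Hence the sum over $\mathcal K_n$ is $o_p(1)$. Given $\mathcal G_n$, the remaining sum is a linear permutation statistic. Its mean is
$$(n-|\mathcal K_n|)^{-1}\sum_{j\in\mathcal K_n}a_j\sum_{j\in\mathcal K_n}d_j=o_p(1),$$
by (\ref{perm}) and the Cauchy--Schwarz inequality, and its covariance tends to $\sigma^2Q$. The $d_j$ are bounded and $\max|a_j|\to0$, so the Wald--Wolfowitz--Noether theorem \cite{Hajek} gives asymptotic normality.
\end{proof}

\section{Properties of $\widetilde B_n(\alpha)$ and lower bounds for all estimators}

In this section $b_n=n^{-1/2}$, so that $\Lambda_n=\sqrt nf(e_{n:k})$. Let $P_{n,u}$ be the law of the observations when $\beta=\beta^0+n^{-1/2}u$, with $\mu$ and $F$ fixed. The lower bounds apply even to estimators that know $\mu$, $F$ and $\beta^0$.

In the two-step quantile we allow any slope estimator such that, under $P_{n,u}$ and uniformly for bounded $u$,
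\begin{equation}\label{lin}
\widetilde Z_n:=\sqrt n(\widetilde\beta_n-\beta)=n^{-1/2}Q^{-1}\sum_{i=1}^nc_i\psi(e_i)+o_p(1),
\end{equation}
where $\int\psi\,dF=0$ and $0<\sigma^2=\int\psi^2dF<\infty$. The R-estimator of \cite{JSP17}, whose score function jumps at a level $\alpha_0$, has this form with $\sigma^2=\alpha_0(1-\alpha_0)/h^2(\alpha_0)$, provided $h(\alpha_0)>0$; see \cite{JSP13}. We call $\widetilde\beta_n$ \emph{efficient} if $\psi=-f'/(\FI f)$. When $f$ is known, Le Cam's one-step construction \cite{LY} gives an efficient estimator.

Let $Z_n$ be the leading term of (\ref{lin}) in the efficient case. Let $\Gamma=\mathcal N(0,(\FI Q)^{-1})$ have density $g$, and let $Z,Z'$ denote independent vectors of law $\Gamma$. Under (C1) and (C2) the model is locally asymptotically normal \cite{HS,LY}: under $P_{n,0}$, for each $u$,
\begin{equation}\label{LAN}
\frac{dP_{n,u}}{dP_{n,0}}=\frac{g(u-Z_n)}{g(Z_n)}+o_p(1),\qquad Z_n\Rightarrow Z.
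\end{equation}
In particular, $P_{n,u}$ and $P_{n,0}$ are mutually contiguous. Let $\theta_n$ stand for $S_k$ or $C_k$. If some estimator recovers $\theta_n(\beta)$, then contiguity and the triangle inequality give
\begin{equation}\label{two}
\sqrt n\,\big|\theta_n(\beta^0+n^{-1/2}u)-\theta_n(\beta^0)\big|\to0\quad\text{in $P_{n,0}$-probability, for every }u.
\end{equation}
The same implication holds for maxima over a set of ranks.

Given a normalization $\tau_n$, the \emph{local asymptotic risk} of a sequence of estimators $T=(T_n)$ is
$$\mathcal R(T)=\sup_{K,M<\infty}\ \liminf_{n\to\infty}\ \sup_{|u|\le M}\E_{n,u}\min\big\{K,\tau_n^2(T_n-\theta_n(\beta))^2\big\}.$$
For the specific estimators below, the lower limit is a limit. With an efficient $\widetilde\beta_n$, and with $\Gamma_R$ denoting $\Gamma$ conditioned on $\BB_R$, define the smoothed estimator
\begin{equation}\label{smooth}
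T_n^R=\int\theta_n(\widetilde\beta_n+n^{-1/2}z)\,d\Gamma_R(z).
\end{equation}
The following lemma adapts the Bayesian argument of H\'ajek and Le Cam to a random target.

\begin{lemma}\label{L2}
Assume (C1) and (C2). Let $\tau_n>0$ be a function of the errors. Suppose that replacing each $e_i$ by $e_i-n^{-1/2}c_i^\top u$ changes $\tau_n$ by a factor $1+o(1)$, uniformly in the errors and in bounded $u$. Put
$$V_n(u)=\tau_n\big[\theta_n(\beta+n^{-1/2}u)-\theta_n(\beta)\big],\qquad G_n(z)=V_n(Z_n+z)-V_n(Z_n).$$
Suppose that $(Z_n,G_n)\Rightarrow(Z,G)$, where $G$ is continuous and independent of $Z$, and $\E G^2(Z)<\infty$. Then
$$\inf_T\mathcal R(T)=\lim_{R\to\infty}\mathcal R(T^R)=\E\Var_\Gamma G=\tfrac12\E\big(G(Z)-G(Z')\big)^2.$$
\end{lemma}

\begin{proof}
Work under $P_{n,0}$ and put $y_n=\tau_n(T_n-\theta_n(\beta^0))$. As a function of the observations, the loss at parameter $u$ is $\min\{K,(y_n-V_n(u))^2\}+o(1)$. Fix $R<M$. On the event $|Z_n|\le M-R$, the ratio $g(u-Z_n)/g(Z_n)$ is bounded for $u\in\BB_M$. By (\ref{LAN}), the risk at $u$ is thus at least
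$$\E_{n,0}\Big[I[|Z_n|\le M-R]\,\frac{g(u-Z_n)}{g(Z_n)}\min\{K,(y_n-V_n(u))^2\}\Big]-o(1),$$
with a remainder bounded in $u$. Average over $u\in\BB_M$ and keep only $u=Z_n+z$ with $z\in\BB_R$. The maximal risk is at least
$$\frac1{\operatorname{vol}\BB_M}\E_{n,0}\Big[\frac{I[|Z_n|\le M-R]}{g(Z_n)}\,\Psi(G_n)\Big]-o(1),$$
where
$$\Psi(w)=\inf_y\int_{\BB_R}\min\{K,(y-w(z))^2\}\,d\Gamma(z).$$
The functional $\Psi$ is bounded and continuous. By independence, the lower bound tends to $(1-R/M)^p\,\E\Psi(G)$. Let $M\to\infty$. Since $G$ is bounded on $\BB_R$, $\Psi(G)$ increases to $\Gamma(\BB_R)\Var_{\Gamma_R}G$ as $K\to\infty$. Letting $R\to\infty$ and using Fatou's lemma, we obtain $\mathcal R(T)\ge\E\Var_\Gamma G$.

Conversely, $V_n(0)=0$ gives, under $P_{n,u}$ and uniformly for bounded $u$,
$$\tau_n\big(T_n^R-\theta_n(\beta)\big)=\int G_n\,d\Gamma_R-G_n(-Z_n)+o_p(1)\Rightarrow\int G\,d\Gamma_R-G(-Z).$$
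As $R\to\infty$, $\int G\,d\Gamma_R\to\int G\,d\Gamma$ in mean square. The second moment of the limit therefore tends to $\E\Var_\Gamma G$.
\end{proof}

We first treat a single order statistic. With $Z$ independent of $H^\lambda$, put
$$m(\lambda)=\E H^\lambda(Z)^2,\qquad r(\lambda)=(1+\lambda)\,m(\lambda),\qquad r^*(\lambda)=(1+\lambda)\,m(\sqrt2\lambda).$$

\begin{theorem}\label{T2}
Assume (C1), (C2) and (\ref{lin}), and let $1\le k\le n$ be any sequence of ranks.
\begin{enumerate}
\item[(i)] If $\sqrt nf(e_{n:k})\to\infty$ in probability, then $\widetilde B_n(k/n)$ recovers $S_k(\beta)$. Otherwise no estimator recovers it.
\item[(ii)] Let $\Lambda_n\Rightarrow\Lambda$ in $[0,\infty]$, as always holds along a subsequence, and let $\tau_n^2=n(1+\Lambda_n)$. Then
$$\tau_n\big[\widetilde B_n(k/n)-S_k(\beta)\big]\Rightarrow W^\Lambda(\widetilde Z),\qquad \inf_T\mathcal R(T)=\E r^*(\Lambda),$$
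where $\widetilde Z\sim\mathcal N(0,\sigma^2Q^{-1})$ is independent of $W^\Lambda$. The infimum is approached by (\ref{smooth}). With efficient slopes, $\widetilde B_n(k/n)$ has risk $\E r(\Lambda)$.
\item[(iii)] The functions $r$ and $r^*$ extend to positive continuous functions on $[0,\infty]$, with
$$r(0)=r^*(0)=p/\FI,\qquad r(\infty)=\sqrt2\,r^*(\infty)=\E N(Z).$$
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (iii). Dividing all positions by $a>0$ shows that $H^\lambda(au)$ has the law of $aH^{a\lambda}(u)$. Hence
\begin{equation}\label{rr}
r(\lambda)=\E W^\lambda(Z)^2,\qquad r^*(\lambda)=\tfrac12\E W^\lambda(\sqrt2Z)^2,
\end{equation}
and we use these formulas also at $\lambda=\infty$. The stated endpoint values follow, since $H^0(u)=-d^\top u$, where $d$ is the mark at $0$.

Apart from the contribution $0$ or $-1$ of that point, $X(x,u)$ is a difference $\Pi_+-\Pi_-$ of independent Poisson variables with means $\mu_\pm=\lambda\int(x+c^\top u)^\pm d\nu$. Here $\mu_+-\mu_-=\lambda x$. By (\ref{X}) and the central limit theorem, $W^\lambda(u)\Rightarrow W^\infty(u)$ as $\lambda\to\infty$. Weak continuity at finite $\lambda$ is clear.

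For $|x|\le L|u|$ we have $\mu_++\mu_-\le2\lambda L|u|$. The Chernoff bound $P(x(\Pi_+-\Pi_-)\le0)\le\exp\{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2\}$ thus yields
$$P\big(|H^\lambda(u)|>x\big)\le2\exp\Big(-\frac{\lambda x^2}{4L|u|}\Big),\qquad x>0.$$
Together with $|H^\lambda(u)|\le L|u|$, this gives $\sup_\lambda\E W^\lambda(u)^4=O(|u|^2+|u|^4)$. So $r$ and $r^*$ are continuous. Finally, $H^\lambda(u)=-d^\top u$ whenever no other point lies within $2L|u|$ of $0$. Therefore
\begin{equation}\label{nonzero}
P\big(H^\lambda(u)\ne0\big)>0\qquad\text{for }u\ne0,\ \lambda<\infty,
\end{equation}
which proves positivity.

For (ii), apply Lemma \ref{L1} to the centered scores $n^{-1/2}\psi(e_{n:j})$, with $\mathcal K_n=\{j:|j-k|\le n^{3/4}\}$. Its conditions follow from $\psi\in L_2(F)$. Each window contains $O_p(\sqrt n)$ points. So, with probability tending to one, $W_n$ agrees on $\BB_M$ with a $\mathcal G_n$-measurable field. Theorem \ref{T1}(i) now gives $(W_n,\widetilde Z_n)\Rightarrow(W,\widetilde Z)$, where $W=W^\Lambda$ is independent of $\widetilde Z$. The normalized error of $\widetilde B_n(k/n)$ is $W_n(\widetilde Z_n)$, which proves both statements about this estimator. In the same way $(W_n,Z_n)\Rightarrow(W,Z)$, with independent components.

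The field $W$ has stationary increments. To see this, regard $W_n$ as a statistic computed with $\beta^0$. By (\ref{LAN}), Le Cam's third lemma and the independence just shown, $W_n\Rightarrow W$ also under $P_{n,v}$. By (\ref{fisher}), $\tau_n$ has the stability required in Lemma \ref{L2}. Hence, under $P_{n,v}$, the field $W_n(v+\cdot)-W_n(v)$ has, up to a factor $1+o(1)$, the law of $W_n$ under $P_{n,0}$. It follows that $W(v+\cdot)-W(v)$ has the law of $W$.

Thus $G=W(Z+\cdot)-W(Z)$ is independent of $Z$ and distributed as $W$. Lemma \ref{L2} and (\ref{rr}) give
$$\inf_T\mathcal R(T)=\tfrac12\E W(Z-Z')^2=\E r^*(\Lambda).$$

The first half of (i) follows from (ii) with $\Lambda=\infty$. If $\Lambda_n$ does not tend to infinity in probability, take a subsequence whose limit satisfies $P(\Lambda<\infty)>0$. Theorem \ref{T1}(i) and (\ref{nonzero}) then contradict (\ref{two}).
\end{proof}

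The expected shortfall behaves differently. Its rate does not depend on the shape of the tail.

\begin{theorem}\label{T3}
Assume (C1), (C2) and (\ref{lin}). Let $k$ be fixed or tend to infinity, with $k/n\to\alpha\in[0,1)$. For the target $C_k(\beta)$ and $\tau_n^2=nk$,
\begin{equation}\label{ES}
\inf_T\mathcal R(T)=\frac p\FI\Big(1-\alpha-\frac{\kappa_\alpha^2}{2\FI}\Big)>0,
\end{equation}
with $\kappa_\alpha$ as in (\ref{kappa}), and the infimum is approached by (\ref{smooth}). The two-step estimator $C_k(\widetilde\beta_n)$ has error $O_p((nk)^{-1/2})$. For $\alpha=0$ its risk is $p\sigma^2$, so it attains (\ref{ES}) when the slopes are efficient. It recovers $C_k(\beta)$ if $k\to\infty$, and no estimator does so if $k$ is fixed.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_\alpha$. By (\ref{kappa}) and (\ref{quad}), uniformly on compact sets,
$$V_n(u)=u^\top\Delta_n+\tfrac\kappa2u^\top Qu+o_p(1).$$

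Let $\alpha=0$. Then $\Delta_n\Rightarrow\Delta$, where $\Delta$ is centered with covariance $Q$. For $k\to\infty$ this follows from Lemma \ref{L1}, and for fixed $k$ the limit is a normalized sum of $k$ independent marks. Lemma \ref{L1} with $\mathcal K_n=\{1,\dots,k\}$ shows that $\Delta_n$ is asymptotically independent of $Z_n$, and also of $\widetilde Z_n$.

Let $\alpha>0$. By (\ref{perm}), $\Delta_n=k^{-1/2}\sum_ic_iI[F(e_i)\le\alpha]+o_p(1)$. By the Lindeberg theorem, $(\Delta_n,Z_n)$ has a normal limit $(\Delta,Z)$. The covariance of $\Delta$ is $(1-\alpha)Q$, and $\E\Delta Z^\top$ is $-\kappa/\FI$ times the identity matrix.

In both cases $\Delta^\circ=\Delta+\kappa QZ$ is independent of $Z$ and has covariance $(1-\alpha-\kappa^2/\FI)Q$. Lemma \ref{L2} applies with $G(z)=z^\top\Delta^\circ+\frac\kappa2z^\top Qz$. The two terms of $G$ are uncorrelated under $\Gamma$, and $\FI Z^\top QZ$ has the $\chi^2_p$ law. Hence
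$$\E\Var_\Gamma G=\frac p\FI\Big(1-\alpha-\frac{\kappa^2}\FI\Big)+\frac{p\kappa^2}{2\FI^2}.$$
The two summands are nonnegative and not both zero, which proves (\ref{ES}).

The normalized two-step error is $V_n(\widetilde Z_n)=O_p(1)$. For $\alpha=0$ it converges to $\widetilde Z^\top\Delta$, whose second moment is $p\sigma^2$. For fixed $k$, the convergence $V_n(u)\Rightarrow u^\top\Delta$ contradicts (\ref{two}).
\end{proof}

We now ask how fast $\varepsilon$ in (\ref{source}) may tend to zero. We treat the lower tail; the upper one follows by a change of sign. Here we need one more condition.
\begin{description}
\item[(C3)] \emph{Tail of $F$.} The function $h$ is positive on $(0,1)$ and continuously differentiable on some interval $(0,\delta)$, and $\alpha h'(\alpha)/h(\alpha)\to1+\gamma$ as $\alpha\downarrow0$, where $\gamma>-1/2$.
\end{description}
This is the von Mises condition with extreme value index $\gamma$. It makes $h$ regularly varying with index $1+\gamma$, so values $\gamma<-1/2$ are already excluded by (\ref{fisher}). Under (C3) and for $k\le n/2$, (\ref{beta}) shows that $h(U)/h(k/n)$ and its reciprocal are $O_p(1)$. The condition in Theorem \ref{T2}(i) then reads $\sqrt nh(k/n)\to\infty$.

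\begin{theorem}\label{T4}
Assume (C1)--(C3) and (\ref{lin}). Let $1\le k_n\le n/2$ and $\alpha_n=k_n/n$. If $\sqrt nh(\alpha_n)/\log n\to\infty$, then $T_{nk}=\widetilde B_n(k/n)$ satisfies
\begin{equation}\label{unif}
\sqrt n\max_{k_n\le k\le n/2}|T_{nk}-S_k(\beta)|\to0\quad\text{in $P_{n,u}$-probability, for every }u.
\end{equation}
Otherwise no estimators $T_{nk}$ satisfy (\ref{unif}).
\end{theorem}

\begin{proof}
Write $H_{n,k}$ for the field $H_n$ at rank $k$.

\emph{Sufficiency.} The condition and (\ref{fisher}) imply $k_n\to\infty$. With probability tending to one, $F(e_{n:k})\in[\alpha_n/2,3/4]$ for all ranks in (\ref{unif}). By (C3), $h\ge c\,h(\alpha_n)$ on this interval, for some $c>0$.

Fix $u$ and $x\ne0$. Condition on $e_i=t$, where $\lambda=\sqrt nf(t)\ge c\sqrt nh(\alpha_n)$. By (\ref{fisher}) and $\sum c_l=0$, the sum
$$\sum_{l=1}^n\big(I[e_l\le t+n^{-1/2}(x+c_l^\top u)]-I[e_l\le t]\big)$$
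has conditional mean $\lambda(x+o(1))$ and variance $O(\lambda)$, uniformly in $i$ and $t$. By Bernstein's inequality it has the strict sign of $x$, except with probability at most $e^{-c'\lambda}=o(1/n)$. A union bound over $i$ and (\ref{X}) give $\max_k|H_{n,k}(u)|=o_p(1)$. The Lipschitz property makes this uniform on compact sets, and we may insert $u=\widetilde Z_n$.

\emph{Necessity.} Pass to a subsequence on which $\sqrt nh(\alpha_n)\le K\log n$. By continuity there is $a_n\in[\alpha_n,1/2]$ with $\sqrt nh(a_n)=K\log n$. By (C3), $a_n\to0$ and
$$na_n=n^{\delta+o(1)},\qquad\delta=\frac{1+2\gamma}{2+2\gamma}>0.$$
Let $E_n=[F^{-1}(2a_n),F^{-1}(3a_n)]$, and let $E_n'$ be its $n^{-1/2}$-neighborhood. By (C3) and (\ref{fisher}), $\sqrt nf\le K_1\log n$ on $E_n'$. Hence $P(e_1\in E_n')=O(a_n)$.

Fix a unit vector $v$. By (C2) there is $\vartheta>0$ such that, for large $n$, at least $\vartheta n$ indices satisfy $|c_i^\top v|\ge\vartheta$. Fix $0<\eta<\min\{1,\delta/(4K_1)\}$. Let $J$ count those of these indices for which $e_i\in E_n$ and no other error lies within $\eta n^{-1/2}$ of $e_i$. Then
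$$\E J\ge\vartheta na_n\Big(1-\frac{2K_1\eta\log n}n\Big)^{n-1}=n^{\delta-2K_1\eta+o(1)}.$$
Resampling one error changes $J$ by a bounded amount, and only if the old or the new value lies in $E_n'$. The Efron--Stein inequality gives $\Var J=O(na_n)=o((\E J)^2)$.

With probability tending to one, such an isolated error therefore exists. Its rank lies in $[na_n,n/2]$, by the law of large numbers at the endpoints of $E_n$. For $u=\eta v/(3L)$ it keeps this rank among the numbers $e_l-n^{-1/2}c_l^\top u$. Thus $\max_k|H_{n,k}(u)|\ge\vartheta\eta/(3L)$, which contradicts (\ref{two}).
\end{proof}

\begin{remark}
Positivity of $h$ cannot be omitted, even for fixed $\varepsilon$. It is implicit in the Bahadur representation used in \cite{JSP17}, but does not follow from (C1). Take $p=1$, $c_i=\pm1$ and $f(t)=t^2e^{-t^2/2}/\sqrt{2\pi}$, for which $\FI=3$. The points $n^{1/3}e_i$ converge to a Poisson process of intensity $s^2/\sqrt{2\pi}$. So the smallest positive error is at distance of order $n^{-1/3}$ from all others. At its rank, which is $n/2+O_p(\sqrt n)$, the absolute error of $\widetilde B_n$ equals $|\widetilde\beta_n-\beta|$ with probability tending to one. Under (\ref{lin}) this is not $o_p(n^{-1/2})$.
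\end{remark}

\section{Behavior of $\bar B_n(\alpha)$ as $\alpha\downarrow0$}

The averaged regression quantile estimates the slopes anew at each level. In the tails it therefore sees the same field on a much larger scale. For $\alpha=k/n$, let
$$\bar C_k=-\frac1\alpha\int_0^\alpha\bar B_n(v)\,dv$$
be the corresponding estimator of the expected shortfall.

\begin{theorem}\label{T5}
Assume (C1)--(C3) and (\ref{lin}). Let $k\to\infty$ and $\alpha=k/n\to0$. Then
\begin{eqnarray}
nh(\alpha)\,k^{-1/4}\big[\bar B_n(\alpha)-S_k(\beta)\big]&\Rightarrow&N(Q^{-1/2}\zeta)^{1/2}\,\zeta_0,\label{arq}\\
2nh(\alpha)\big[C_k(\beta)-\bar C_k\big]&\Rightarrow&\chi^2_p,\label{arqes}
\end{eqnarray}
where $(\zeta_0,\zeta)$ is standard normal in $\R^{1+p}$. Consequently:
\begin{enumerate}
\item[(i)] $\bar B_n(\alpha)$ recovers $S_k(\beta)$ if and only if $nh^4(\alpha)/\alpha\to\infty$. The same condition is necessary and sufficient for $\widetilde B_n(\alpha)-\bar B_n(\alpha)=o_p(n^{-1/2})$.
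\item[(ii)] $\bar C_k$ recovers $C_k(\beta)$ if and only if $\sqrt nh(\alpha)\to\infty$.
\item[(iii)] For both targets, the error is of strictly larger order than that of the two-step estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record three identities, whose link with the expected shortfall is known from \cite{BKK}. Since $\sum c_i=0$,
$$\min_a\sum_i\rho_\alpha(Y_i-a-c_i^\top b)=k\bar Y_n+kC_k(b).$$
The minimal value in (\ref{RQ}) at level $v$ is continuous and piecewise linear in $v$. It vanishes at $0$ and has derivative $n(\bar Y_n-\bar B_n(v))$. At levels slightly below $k/n$, the only minimizing $a$ for given $b$ is $S_k(b)$. Therefore
\begin{equation}\label{ident}
\widehat\beta_n(\alpha)\in\arg\min C_k,\qquad\bar C_k=\min_bC_k(b),\qquad\bar B_n(\alpha)=S_k(\widehat\beta_n(\alpha)).
\end{equation}

Take the scale $b_n=\sqrt k/(nh(\alpha))$, and put $t=F^{-1}(\alpha)$. By (C3), $h(v)/h(\alpha)=1+O(|v/\alpha-1|)$ for $|v/\alpha-1|\le1/2$. The function $v(s)=F(t+b_ns)$ solves $v'=b_nh(v)$, with $v(0)=\alpha$ and $b_nh(\alpha)=\alpha/\sqrt k$. Hence, uniformly for bounded $s$,
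$$v(s)/\alpha=1+O(k^{-1/2}),\qquad nb_nf(t+b_ns)=\sqrt k+O(1).$$
By (\ref{beta}), $e_{n:k}=t+O_p(b_n)$. So $\ell_n=\sqrt k+O_p(1)$ uniformly on compact sets. The scale is thus admissible, and Theorem \ref{T1} applies with $\Lambda=\infty$ and $\kappa=1$.

The left side of (\ref{quad}) is convex in $u$. By (\ref{ident}) and the convexity argument of \cite{Pollard},
\begin{eqnarray*}
\widehat u_n:=b_n^{-1}\big(\widehat\beta_n(\alpha)-\beta\big)&=&-Q^{-1}\Delta_n+o_p(1),\\
nh(\alpha)\big[\bar C_k-C_k(\beta)\big]&=&-\tfrac12\Delta_n^\top Q^{-1}\Delta_n+o_p(1).
\end{eqnarray*}
(The first line is a fixed-design form of the first-order result in \cite{Chern}.)

Apply Lemma \ref{L1} with $a_j=k^{-1/2}(I[j\le k]-\alpha)$ and $\mathcal K_n=\{j:|j-k|\le k^{3/4}\}$. Each window contains $O_p(\sqrt k)$ points, so $\Delta_n$ is asymptotically $\mathcal N(0,Q)$ and independent of $W_n$. This proves (\ref{arqes}). The left side of (\ref{arq}) is $(1+o_p(1))W_n(\widehat u_n)$. It converges in law to $W^\infty(Q^{-1/2}\zeta)$, with $\zeta$ independent of $W^\infty$, which proves (\ref{arq}).

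Both limits are nonzero almost surely, which gives the two conditions for recovery. By Theorems \ref{T2} and \ref{T3}, the two-step errors are $O_p(n^{-3/4}h^{-1/2}(\alpha))$ and $O_p((nk)^{-1/2})$. Multiplied by the normalizations in (\ref{arq}) and (\ref{arqes}), they become $O_p((h(\alpha)/\sqrt\alpha)^{1/2})$ and $O_p(h(\alpha)/\sqrt\alpha)$. Both tend to zero by (\ref{fisher}). This proves (iii) and the remaining part of (i).
\end{proof}

\section{Computation and numerical illustrations}

Table \ref{tab1} evaluates the thresholds for three error laws, all of which satisfy (C1) and (C3). As $\alpha\downarrow0$, we have $h(\alpha)\sim\alpha\sqrt{2\log(1/\alpha)}$ for the normal law, $h(\alpha)\sim\alpha$ for the logistic law and $h(\alpha)\sim\pi\alpha^2$ for the Cauchy law. The first three rows are attained by the two-step estimator and cannot be improved by any estimator.

\begin{table}[ht]
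\centering
\begin{tabular}{lccc}
\hline
 & normal & logistic & Cauchy\\
\hline
shortfall, two-step & $1$ & $1$ & $1$\\
one quantile, two-step & $(n/\log n)^{1/2}$ & $n^{1/2}$ & $n^{3/4}$\\
ranks $k$ to $n/2$, two-step & $(n\log n)^{1/2}$ & $n^{1/2}\log n$ & $n^{3/4}(\log n)^{1/2}$\\
shortfall, $\bar C_k$ & $(n/\log n)^{1/2}$ & $n^{1/2}$ & $n^{3/4}$\\
one quantile, $\bar B_n$ & $(n/\log n)^{2/3}$ & $n^{2/3}$ & $n^{6/7}$\\
\hline
\end{tabular}
\medskip
\caption{Under (C2) and for $k=o(n)$, recovery holds if and only if the ratio of $k$ to the entry tends to infinity.}\label{tab1}
\end{table}

The function $m$ is explicit in the balanced two-sample design, where $p=1$ and $c_i=\pm1$. Particles of each velocity form a Poisson process of rate $\lambda/2$. The tagged particle meets those of the opposite velocity at relative speed $2$, and it never returns to a part of either process that it has passed. Its velocity therefore changes sign at rate $\lambda$ and has autocorrelation $e^{-2\lambda|u|}$; this example is classical in kinetic theory \cite{LP}. Integrating twice,
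$$\E H^\lambda(u)^2=\frac{|u|}\lambda-\frac{1-e^{-2\lambda|u|}}{2\lambda^2}.$$
With $z=\lambda/\sqrt\FI$ and the standard normal distribution function $\Phi$, we obtain
\begin{equation}\label{explicit}
\FI\,m(\lambda)=\frac{\sqrt{2/\pi}}z-\frac{1-2e^{2z^2}\Phi(-2z)}{2z^2}.
\end{equation}
Table \ref{tab2} is computed from (\ref{explicit}). Smoothing over the slopes gains nothing at the extreme ranks, and its gain tends to the factor $\sqrt2$ in mean squared error as $\lambda\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$z$ & 0 & 0.5 & 1 & 2 & 4\\
\hline
efficient two-step, $\FI m(\lambda)$ & 1 & 0.642 & 0.466 & 0.298 & 0.171\\
minimax, $\FI m(\sqrt2\lambda)$ & 1 & 0.556 & 0.378 & 0.228 & 0.127\\
ratio & 1 & 1.15 & 1.23 & 1.30 & 1.35\\
\hline
\end{tabular}
\medskip
\caption{Asymptotic mean squared errors for $S_k(\beta)$, in units of $1/(n\FI)$, in the two-sample design when $\sqrt nf(e_{n:k})\to\lambda$.}\label{tab2}
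\end{table}

\section{Conclusion}

Under (C1) and (C2), the averaged two-step regression quantile estimates an individual error order statistic at the best possible rate, at every rank. Where it fails to reach the accuracy $o_p(n^{-1/2})$, so does every other estimator. The empirical expected shortfall is easier, and the two-step estimator recovers it as soon as the number $k\le n/2$ of worst cases grows. Under (C3), the ordinary averaged regression quantile loses the optimal rate at all intermediate ranks, so the equivalence of the two processes ends well before the two-step process itself fails. By (\ref{ident}), its error in the shortfall also always lies on the side of understating the risk.

These statements concern the realized errors. An estimate of a population quantile or shortfall carries, in addition, the sampling error of $S_k(\beta)$ or $C_k(\beta)$. The optimal rates need only an ordinary R-estimator of the slopes, whereas the estimators that approach the exact constants use knowledge of $f$.

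\end{document}
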